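# Cumulative and Sliding-Window Jamming Thresholds for Event-Triggered Control of Single-Input Plants

Claude

*Autonomous unpublished manuscript*

**Abstract.** The largest fraction of jammed transmission attempts that event-triggered control can tolerate is investigated, with arbitrary control laws and arbitrary triggering rules with bounded intervals. The plant is noise-free and has one input and $n\ge2$ simple unstable eigenvalues, whose $d$ moduli are distinct apart from conjugate pairs. The design of Cetinkaya, Ishii, and Hayakawa tolerates every fraction below $1/n$. We prove that under their cumulative jamming budget no scheme does better, provided that the plant is sufficiently unstable and its spectrum avoids a set of small measure. For oscillatory plants an exceptional set is unavoidable, since each fraction below $1/d$ is tolerable on an open dense set of spectra. If the budget holds in every window of attempts, each fraction below $1/d$ is tolerable for almost every spectrum. The bound $1/d$ is optimal when the moduli are large and well separated.

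## I. Introduction

In event-triggered control, the control system decides when the network is used. If a jammer can block only a fixed fraction of the transmission attempts, this freedom might improve resilience as well as save communication.

Cetinkaya, Ishii, and Hayakawa [1] studied such a jammer. Adapting a model of De Persis and Tesi [2], they allowed at most $\kappa+\rho k$ of the first $k$ attempts to be jammed. They gave a sufficient stability condition for a linear gain with a quadratic triggering rule. The journal version [3] adds an instability condition for a given linear gain when attempts are made at every step, and [4] obtains less conservative stability tests by linear programming. These works do not bound what other triggering rules can achieve. A stronger constraint on the jammer imposes the same budget on every window; see [5] and the discussion in [3, Sec. II-B]. The condition of [1] does not distinguish between the two budgets.

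In this paper we optimize over all control laws and triggering rules, keeping the actuator model of [1]. We consider controllable single-input plants with $n$ simple unstable eigenvalues whose moduli are distinct apart from conjugate pairs. Let $d$ be the number of moduli, so that $d<n$ exactly when the plant has an oscillatory mode. When the moduli are large and well separated, we obtain the following critical fractions.

| Jamming budget | Spectra | Critical fraction |
|---|---|---|
| cumulative | outside a set of small measure | $1/n$ |
| cumulative | a residual set | $1/d$ |
| sliding-window | almost all | $1/d$ |

The value $1/n$ is approached by the design of [1]. That design is therefore optimal for most of these plants in the sense of measure. If $d<n$, it is suboptimal for most of them in the sense of Baire category. The main difficulty lies in the converse. By choosing its times, a scheme can prepare several opportunities to cancel the state at once, so the jammer must decide which ones are worth blocking.

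Arithmetic properties of eigenvalues are known to matter in related problems. Roots of unity govern intermittent Kalman filtering [6], and zeros of linear recurrences govern controllability under constrained losses [7]. In both works the transmission times are not chosen in reaction to an opponent. Discontinuous and Diophantine behavior occurs in stabilization by switching [8], [9], and exclusion of rotation angles yields growth of matrix products in [10]. We also use classical high-gain scaling and Newton polygon arguments, the Turán–Nazarov inequality [11], and a bound for linear forms in logarithms [12].

Section II describes the model. Section III constructs the jammer, and Section IV constructs stabilizing schemes. Section V treats the plant used as an example in [1], and Section VI concludes. A measure estimate is proved in the Appendix.

Throughout, $\mathbb N=\{1,2,\dots\}$. We set $\operatorname{tow}(0)=1$, $\operatorname{tow}(k+1)=2^{\operatorname{tow}(k)}$, and $\log^*\theta=\max\{k:\operatorname{tow}(k)\le\theta\}$. A set is *residual* if it contains a countable intersection of open dense sets.

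## II. Event-Triggered Control with a Budgeted Jammer

### A. Plant and Control Schemes

The plant is
$$x(t+1)=Ax(t)+Bu(t),\qquad x(0)=x_0\in\mathbb R^n,\quad u(t)\in\mathbb R,\quad n\ge2 .$$

**Assumption 2.1.** The pair $(A,B)$ is controllable. The eigenvalues $\lambda_1,\dots,\lambda_n$ of $A$ are simple and lie outside the closed unit disc. Two of them have the same modulus only if they are conjugate.

This assumption is in force throughout. Let $r_1>\dots>r_d>1$ be the moduli and put $\gamma=\ln r_d$. We label the eigenvalues so that $\lambda_j=r_je^{\mathrm i\omega_j}$ with $\omega_j\in[0,\pi]$ for $j\le d$.

The *type* of the plant records which of $\lambda_1,\dots,\lambda_d$ are positive, negative, and nonreal. For a fixed type, the spectrum is described by the vector $\xi\in\mathbb R^n$ consisting of $\ln r_1,\dots,\ln r_d$ and the $n-d$ angles $\omega_j\in(0,\pi)$. It ranges over an open set $\Xi$. All statements on measure and category refer to $\xi$.

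A *scheme* makes attempts at times $0=\tau_0<\tau_1<\cdots$, with $\tau_{i+1}-\tau_i\le\theta$ for some finite $\theta$. We write $l(i)=1$ if attempt $i$ fails and $l(i)=0$ otherwise. As in [1], a delivered input is held until the next attempt, and a failure sets the input to zero:
$$u(t)=(1-l(i))v_i,\qquad \tau_i\le t<\tau_{i+1}.$$
Here $v_i$ is any function of $x_0,l(0),\dots,l(i-1)$, and $\tau_{i+1}$ is any function of $x_0,l(0),\dots,l(i)$.

Choose left eigenvectors $w_k$ with $w_k^{\mathrm T}B=\lambda_k-1$, and put $z_k=w_k^{\mathrm T}x$. Then
$$z_k(t+1)=\lambda_kz_k(t)+(\lambda_k-1)u(t),$$
so the control problem depends only on the spectrum. The coordinates $z_1,\dots,z_d$ identify $\mathbb R^n$ with a product of copies of $\mathbb R$ and $\mathbb C$. We use the norm $\|x\|=\max_k|z_k|$, for which $\|A^qx\|\ge e^{\gamma q}\|x\|$ when $q\ge0$.

The vector $B_h=\sum_{i=1}^hA^{-i}B$ has coordinates $1-\lambda_k^{-h}$. Holding the input $v$ for $h$ steps maps $x$ to $A^h(x+vB_h)$. The most that one delivered packet can achieve is therefore measured by
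$$\sigma(x)=\inf\{\|x+vB_h\|:\ v\in\mathbb R,\ h\in\mathbb N\}.$$

### B. Characterization of Jamming Budgets

Let $L(k)=\sum_{i<k}l(i)$. For $\kappa\ge0$ and $\rho\in[0,1]$, define
$$\mathcal C(\kappa,\rho)=\{l:\ L(k)\le\kappa+\rho k\ \text{ for all }k\},$$
$$\mathcal S(\kappa,\rho)=\{l:\ L(j+k)-L(j)\le\kappa+\rho k\ \text{ for all }j,k\}.$$
The *cumulative* class $\mathcal C$ is the jamming model of [1]. It contains the *sliding-window* class $\mathcal S$.

**Definition 2.2.** A scheme *tolerates* a class if there are $C>0$ and $\nu\in(0,1)$ such that $\|x(t)\|\le C\nu^t\|x_0\|$ for all $t$, all $x_0$, and all $l$ in the class. The threshold $\rho_{\mathcal C}$ is the supremum of those $\rho$ such that, for every $\kappa$, some scheme tolerates $\mathcal C(\kappa,\rho)$. The threshold $\rho_{\mathcal S}$ is defined likewise.

**Proposition 2.3.** For each $\rho<1/n$, the control law of [1] can be tuned to tolerate $\mathcal C(\kappa,\rho)$ for all $\kappa$. Hence $1/n\le\rho_{\mathcal C}\le\rho_{\mathcal S}$.

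*Proof.* The conditions of [1] ask for $K$, $P>0$, $\beta\in(0,1)$, and $\varphi\ge1$ with
$$(A+BK)^{\mathrm T}P(A+BK)\le\beta P,\quad A^{\mathrm T}PA\le\varphi P,\quad \beta^{1-\rho}\varphi^\rho<1 .$$
Take a deadbeat gain $K$ and a basis in which $A+BK$ is strictly upper triangular. Let $P=\operatorname{diag}(1,s^2,\dots,s^{2n-2})$ with $s\ge1$. The first two conditions hold with $\beta=Cs^{-2}$ and $\varphi=Cs^{2n-2}$, where $C\ge1$ does not depend on $s$. Both $\beta$ and $\beta^{1-\rho}\varphi^\rho=Cs^{-2(1-n\rho)}$ are less than $1$ for large $s$.

For $V(x)=x^{\mathrm T}Px$, the proof of the main theorem of [1] shows that $V(x(t))\le\beta^{k-L(k)}\varphi^{L(k)+1}V(x_0)$ for $\tau_k\le t\le\tau_{k+1}$. This bound decays exponentially on $\mathcal C(\kappa,\rho)$. □

## III. Conditions under Which No Scheme Is Stabilizing

After an attempt is blocked, a scheme may try to reproduce its effect with later attempts. For $2\le m\le n$ and $p,q\in\mathbb N$, we measure this possibility by
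$$\Delta_{m,p}(q)=\inf\frac{\big\|B_{h_0}+\sum_{i=1}^bv_iA^{-s_i}B_{h_i}\big\|}{\|B_{h_0}\|}.\tag{1}$$
The infimum is over $0\le b\le m-1$, integers $p\le s_1<\dots<s_b\le q$, lengths $h_i\in\mathbb N$, and $v_i\in\mathbb R$. Note that $\Delta_{m,p}(q)\le1$.

A *jammer* decides whether to block each attempt from the times and states of the attempts so far, including the present one. We say that it *defeats all $\theta$-schemes* if $\|x(t)\|\to\infty$ for every $x_0\ne0$, every choice of inputs and of intervals at most $\theta$, and every pattern of additional losses. This is a pathwise property, so it also covers randomized schemes and the random losses of [1].

**Lemma 3.1.** Let $\epsilon=\gamma/(2m)$ and $H\ge0$. Suppose that integers $p=Q_0<Q_1<\dots<Q_{H+1}$ satisfy $Q_{H+1}\ge(m-1)p\theta$ and
$$\Delta_{m,p}(Q_{k+1})\ge3e^{-\epsilon Q_k},\qquad 0\le k\le H.\tag{2}$$
Then some jammer defeats all $\theta$-schemes, and its jamming sequence always lies in $\mathcal C\big(1,1-\frac{m-1}{mp}\big)$. If $p=1$, the sequence also lies in $\mathcal S(H+1,1/m)$.

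*Proof.* We define the jammer, show that closely spaced blocks force long waits, and then verify divergence and the budget.

*Step 1: The strategy.* Every attempt whose index is not a multiple of $p$ is blocked. The remaining attempts are called *decisions*. Put $t_j=\tau_{jp}$ and $x_j=x(t_j)$. Then $p\le t_{j+1}-t_j\le p\theta$, and
$$x_{j+1}=A^{t_{j+1}-t_j}(x_j+vB_h)\tag{3}$$
for some $v$ and $h$, with $v=0$ if decision $j$ is blocked.

The jammer keeps a counter, starting from $c_0=(m-1)H$. It sets $c_{j+1}=c_j+m-1$ if it blocks decision $j$, and $c_{j+1}=\max\{c_j-1,0\}$ otherwise. Write $\operatorname{lev}(c)=\lceil c/(m-1)\rceil$. A decision is *free* if none of the preceding $m-1$ decisions was blocked. The rules are as follows.

- (R1) A free decision $j$ is blocked if and only if $\sigma(x_j)<e^{-\epsilon Q_{\operatorname{lev}(c_j)}}\|x_j\|$.
- (R2) If the latest blocked decision is $j-b$, with $1\le b\le m-1$, then decision $j$ is blocked if and only if $\sigma(x_j)<e^{(\gamma-b\epsilon)(t_j-t_{j-b})}\|x_{j-b}\|$.

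Step 3 will show that $\operatorname{lev}(c_j)\le H$ at free decisions, so (R1) is well defined.

Suppose that $j$ is blocked, $1\le b\le m$, and none of $j+1,\dots,j+b-1$ is blocked. Then
$$\|x_{j+b}\|\ge e^{(\gamma-(b-1)\epsilon)(t_{j+b}-t_j)}\|x_j\|.\tag{4}$$
For $b=1$ this follows from (3). For $b>1$ it follows from (3) and (R2) at decision $j+b-1$.

*Step 2: Closely spaced blocks.* For $0\le k\le H$, call decision $j$ *$k$-critical* if $\sigma(x_j)<e^{-\epsilon Q_k}\|x_j\|$. Suppose that $j$ is blocked and $k$-critical, and that the next blocked decision is $j+b$ with $b\le m-1$. We claim that
$$q:=t_{j+b}-t_j>Q_{k+1},\qquad k+1\le H,\qquad j+b\text{ is }(k+1)\text{-critical}.\tag{5}$$

Assume that $q\le Q_{k+1}$. Choose $k'\le k$ with $Q_{k'}\le q\le Q_{k'+1}$, and put $\delta=e^{-\epsilon Q_{k'}}$. Then $e^{-\epsilon q}\le\delta$, and $\delta\le1/3$ by (2). Since $j$ is $k$-critical, we can write $x_j=vB_{h_0}+y$ with $\|y\|\le\delta\|x_j\|$.

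By (3), every vector $x_{j+b}+v'B_{h'}$ has the form
$$A^q\Big(y+vB_{h_0}+\sum_{i=1}^bv_iA^{-s_i}B_{h_i}\Big),\qquad s_i=t_{j+i}-t_j .$$
Thus (2) gives
$$\sigma(x_{j+b})\ge e^{\gamma q}\big(3\delta(1-\delta)-\delta\big)\|x_j\|\ge e^{\gamma q}\delta\|x_j\|\ge e^{(\gamma-\epsilon)q}\|x_j\|.$$
Rule (R2) would then not block $j+b$, a contradiction. Hence $q>Q_{k+1}$.

Since $q\le(m-1)p\theta\le Q_{H+1}$, we get $k+1\le H$. Finally, (R2) and (4) give $\sigma(x_{j+b})<e^{-\epsilon q}\|x_{j+b}\|$. This proves (5).

*Step 3: Divergence.* Put
$$Y_j=\ln\|x_j\|-\epsilon t_j,\qquad \Psi_j=Y_j-\epsilon\sum_{i=1}^{c_j}Q_{\operatorname{lev}(i)}.$$
We show by induction over the free decisions that $c_j\le(m-1)H$ and that $\Psi_j$ does not decrease. Let $j$ be free, and put $k=\operatorname{lev}(c_j)$.

If $j$ is not blocked, then $j+1$ is free, $c_{j+1}\le c_j$, and
$$Y_{j+1}\ge Y_j+(\gamma-\epsilon)p-\epsilon Q_k .$$
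When $c_j\ge1$, the sum in $\Psi$ loses the term $Q_k$. When $c_j=0$, we have $Q_k=p$ and $\gamma-\epsilon\ge\epsilon$. In both cases $\Psi_{j+1}\ge\Psi_j$.

If $j$ is blocked, it is $k$-critical. Consider the maximal chain of blocked decisions that starts at $j$ and in which successive members are at most $m-1$ decisions apart. By (5), it has a finite number $J$ of members, with $k+J-1\le H$. Its $i$th time lag exceeds $Q_{k+i}$ for $1\le i<J$.

The next free decision $j'$ comes $m$ decisions after the last member of the chain. Therefore
$$c_{j'}\le c_j+(J-1)(m-1)\le(m-1)H,$$
and the counter is at most $(m-1)(H+1)$ in between. Since $\gamma=2m\epsilon$, inequality (4) yields
$$Y_{j'}-Y_j\ge m\epsilon\,(t_{j'}-t_j)\ge m\epsilon\sum_{i=1}^{J-1}Q_{k+i}.$$
The term subtracted in $\Psi$ grows by at most $(m-1)\epsilon\sum_{i=1}^{J-1}Q_{k+i}$. Hence $\Psi_{j'}\ge\Psi_j$, which completes the induction.

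It follows that $Y_j\ge\Psi_0$ at all free decisions and, by (4), at all decisions. Thus $\|x_j\|\to\infty$. For $t_j<t\le t_{j+1}$, we have $\|x(t)\|\ge\|x_j\|$ if $j$ is blocked. Otherwise $\|x(t)\|\ge\sigma(x_j)$, which is at least $e^{-\epsilon Q_H}\|x_j\|$ under (R1) and at least $\|x_{j-b}\|$ under (R2). Hence $\|x(t)\|\to\infty$.

*Step 4: The budget.* If $b$ out of $N$ consecutive decisions are blocked, the counter increases by at least $mb-N$. It always lies in $[0,(m-1)(H+1)]$, so $b\le N/m+H+1$. This is the window bound for $p=1$.

For the first $N$ decisions, the choice of $c_0$ gives $b\le N/m+1$. The first $k$ attempts contain at least $k/p$ decisions, so at least $\frac{m-1}{mp}k-1$ of these attempts are not blocked. This is the cumulative bound. □

We now show that the fraction in Proposition 2.3 cannot be improved for most strongly unstable plants.

**Theorem 3.2.** For every $n\ge2$ and $\eta>0$ there is $\gamma_*$ with the following property. For each type there is a set $E\subset\Xi$, of measure at most $\eta$ in every unit cube, such that if $\xi\notin E$ and $\gamma\ge\gamma_*$, then for every $\theta$ some jammer with sequences in
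$$\mathcal C(1,1/n)\cap\mathcal S(1+\log^*\theta,\,1/n)$$
defeats all $\theta$-schemes. In particular, $\rho_{\mathcal C}=1/n$ for these plants.

*Proof.* Lemma A.1 with $\gamma_0=1$ provides $a\ge1$ and $E$ such that $\Delta_{n,1}(q)\ge3(eq)^{-a}$ for all $q$, whenever $\xi\notin E$ and $\gamma\ge1$. Set $\gamma_*=2n(n+1)a$.

We apply Lemma 3.1 with $m=n$, $p=1$, $H=\log^*\theta$, $Q_0=1$, and $Q_k=n\operatorname{tow}(k)$ for $k\ge1$. Then $Q_{H+1}>n\theta$. Moreover,
$$a\ln(eQ_{k+1})=a\big(1+\ln n+\operatorname{tow}(k)\ln2\big)\le(n+1)aQ_k\le\epsilon Q_k,$$
so (2) holds. The lemma and Proposition 2.3 give the result. □

For $m=d$, the quantity (1) can be bounded independently of $q$ and of the angles.

**Theorem 3.3.** Suppose that $r_d\ge144^d$ and $r_j\ge81r_{j+1}$ for $j<d$. Then for every $\theta$ some jammer with sequences in $\mathcal S(1,1/d)$ defeats all $\theta$-schemes. In particular, $\rho_{\mathcal C}\le\rho_{\mathcal S}\le1/d$.

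*Proof.* If $d=1$, block every attempt. Let $d\ge2$, and consider the numerator of (1) with $m=d$ and $p=1$. Put $v_0=1$, $s_0=0$, and
$$G(r)=\max_{0\le i\le b}|v_i|r^{-s_i}\ge1 .$$
As a function of $\ln r$, the function $\ln G$ is piecewise linear with at most $d-1$ corners. The $d$ intervals $(r_j/9,9r_j)$ are disjoint, so on the closure of one of them a single index $i$ attains the maximum. Comparing terms at its endpoints gives
$$|v_{i'}|r_j^{-s_{i'}}\le9^{-|s_{i'}-s_i|}G(r_j)\qquad\text{for all }i'.$$
The terms with $i'\ne i$ therefore sum to at most $G(r_j)/4$.

Since $2/3\le|1-\lambda_k^{-h}|\le4/3$ for all $k$ and $h$, the $j$th coordinate of the vector in the numerator has modulus at least $(\frac23-\frac43\cdot\frac14)G(r_j)\ge\frac13$. Hence
$$\Delta_{d,1}(q)\ge\tfrac14\ge3e^{-\gamma/(2d)}\qquad\text{for all }q.$$
Apply Lemma 3.1 with $H=0$ and $Q_1=d\theta$. □

Without strong instability, the same jammer gives a weaker conclusion.

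**Corollary 3.4.** If $\ln(1/\Delta_{n,p_0}(q))=o(q)$ for some $p_0$, then $\rho_{\mathcal C}<1$. This holds for almost every $\xi\in\Xi$.

*Proof.* Choose $p\ge p_0$ such that $\Delta_{n,p_0}(q+1)\ge3e^{-\gamma q/(2n)}$ for all $q\ge p$. Since $\Delta_{n,p}\ge\Delta_{n,p_0}$, Lemma 3.1 applies for every $\theta$ with $m=n$, $Q_k=p+k$, and $H$ large. Thus $\rho_{\mathcal C}\le1-\frac{n-1}{np}$. The last assertion follows from Lemma A.1, in which $\eta$ and $\gamma_0$ are arbitrary. □

## IV. Conditions for Stabilization below the Fraction $1/d$

The two constructions in this section require neither large nor well-separated moduli.

### A. Sliding-Window Budgets

A *plan* consists of integers $0<t_1<\dots<t_{d+1}$ and reals $v_1,\dots,v_d$. It prescribes the input $0$ on $[0,t_1)$ and the input $v_k$ on $[t_k,t_{k+1})$. If its $d$ attempts succeed, it takes $x$ to $A^{t_{d+1}}(x+y)$, where the *effect* $y$ has coordinates
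$$y_j=\sum_{k=1}^dv_k\big(\lambda_j^{-t_k}-\lambda_j^{-t_{k+1}}\big),\qquad j\le d.$$
A plan has only $d$ real parameters, but its times approximately supply the other $n-d$.

**Lemma 4.1.** If $\omega_j/\pi$ is irrational for every nonreal $\lambda_j$, then the effects of plans are dense in $\mathbb R^n$.

*Proof.* Fix a target with coordinates $y_1^*,\dots,y_d^*$, and let $\delta>0$. We choose $(t_k,v_k)$ successively. At stage $k$, put $y'=y_k^*-\sum_{i<k}v_i\lambda_k^{-t_i}$. There are arbitrarily large $t_k$ and real $v_k$ with
$$|v_k|=|y'|r_k^{t_k},\qquad |v_k\lambda_k^{-t_k}-y'|\le\delta .$$
For real $\lambda_k$ this holds because $y'$ is real. For nonreal $\lambda_k$ it holds because an irrational rotation has dense orbits.

Take $t_k$ so large that $|v_k\lambda_j^{-t_k}|=|y'|(r_k/r_j)^{t_k}\le\delta$ for all $j<k$ and, if $k>1$, also $|v_{k-1}|r_d^{-t_k}\le\delta$. Finally, choose $t_{d+1}$ with $|v_d|r_d^{-t_{d+1}}\le\delta$. Then $|y_j-y_j^*|\le2d\delta$ for all $j$. □

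**Theorem 4.2.** Suppose that $\omega_j/\pi$ is irrational for every nonreal $\lambda_j$. Then for all $\rho<1/d$ and $\kappa\ge0$, some scheme tolerates $\mathcal S(\kappa,\rho)$. Hence $\rho_{\mathcal S}\ge1/d$.

*Proof.* We find an open dense set of states from which the scheme can succeed, show how to enter this set, and then make the construction uniform. Choose $N$ with $\lfloor N/d\rfloor>\kappa+\rho N$. For $l\in\mathcal S(\kappa,\rho)$, any $N$ consecutive attempts contain $d$ consecutive successes.

*Step 1: An open dense set.* A plan can be started at any attempt at which the applied input is zero, and in particular at any failure. Put $U_0=\mathbb R^n$. Let $U_k$ be the set of states that admit a plan whose failure-free trajectory satisfies
$$\|x(t_{d+1})\|<\tfrac12,\qquad x(t_i)\in U_{k-1}\quad(1\le i\le d).\tag{6}$$
We claim that every $U_k$ is open and dense. For a fixed plan, each $x(t_i)$ is an invertible affine function of the starting state. Openness follows by induction.

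By Lemma 4.1, any nonempty open set contains a state that some plan takes to $0$. For this plan, the first condition in (6) holds near that state. By induction, the other conditions hold on an open dense set. This proves density.

Starting in $U_N$, follow a plan as in (6). At each failure, switch to such a plan for the current state, with the index $k$ reduced by one. Fewer than $N$ failures occur before $d$ consecutive successes. Hence a plan is completed within $N$ attempts, and the norm at the following attempt is less than $1/2$.

*Step 2: Entering $U_N$.* We claim that there is $T$ such that, for every $l\in\mathcal S(\kappa,\rho)$, the vectors $A^{-t}B_1$ with $0\le t<T$ and $l(t)=0$ span $\mathbb R^n$. Otherwise, a compactness argument as in [7] gives $l\in\mathcal S(\kappa,\rho)$ and a nonzero linear functional that vanishes on $A^{-t}B_1$ whenever $l(t)=0$.

The value of this functional on $A^{-t}B_1$ is $\operatorname{Re}\sum_{j\le d}c_j\lambda_j^{-t}$, where $c_j$ is real for real $\lambda_j$ and some $c_j$ is nonzero. For the largest $j$ with $c_j\neq0$, we get $\operatorname{Re}(c_je^{-\mathrm it\omega_j})\to0$ along the times with $l(t)=0$. This is impossible if $\lambda_j$ is real. If $\lambda_j$ is nonreal, note that these times have bounded gaps, so some gap $g\ge1$ occurs infinitely often. This forces $\sin(g\omega_j)=0$, contrary to irrationality. The claim follows.

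Now fix $x$ with $\|x\|=1$. Make attempts at times $0,\dots,T-1$ with inputs $v_0,\dots,v_{T-1}$, so that
$$x(T)=A^T\Big(x+\sum_{t<T}(1-l(t))v_tA^{-t}B_1\Big).$$
For each of the finitely many admissible loss patterns, this is a surjective affine function of the input vector. The preimage of $U_N$ is therefore open and dense. Consequently, a single input vector gives $x(T)\in U_N$ for all these patterns. At time $T$, send the input $0$ and continue as in Step 1.

*Step 3: Uniformity.* We have obtained a finite decision tree of times and inputs that takes $x$ to norm less than $1/2$ under every admissible pattern. By continuity, the same tree works near $x$. Thus finitely many trees cover the unit sphere. For a general state $x$, use a tree for $x/\|x\|$ and multiply its inputs by $\|x\|$.

This halves the norm in bounded time and with bounded relative overshoot. Since $\mathcal S(\kappa,\rho)$ is invariant under shifts, the procedure can be repeated, which gives exponential decay with a finite $\theta$. □

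**Remark 4.3.** For the plants in Theorem 3.2 and integer $\kappa$, any scheme that tolerates $\mathcal S(\kappa,1/n)$ must have $\theta\ge\operatorname{tow}(\kappa)$. This reconciles the two theorems. The jammer exploits windows whose excess of blocked attempts grows very slowly with $\theta$. A cumulative budget permits such windows, whereas a fixed sliding-window budget eventually forbids them.

### B. Cumulative Budgets

The next result shows that the exceptional set in Theorem 3.2 cannot have measure zero when $d<n$.

**Theorem 4.4.** For each type and each $\rho<1/d$, there is an open dense subset of $\Xi$ on which some scheme tolerates $\mathcal C(\kappa,\rho)$ for all $\kappa$. Hence $\rho_{\mathcal C}\ge1/d$ on a residual subset of $\Xi$.

*Proof.* Call $\xi^0$ *resonant* if there is $g\in\mathbb N$ with $g\omega_j\in\frac\pi2+\pi\mathbb Z$ for all nonreal $\lambda_j$. Resonant points are dense, so it suffices to treat a neighborhood of each. We work in the coordinates $z_1,\dots,z_d$, in which $A$ and $B$ depend continuously on $\xi$. Let $X_{\rm re}$ be the subspace on which all $\operatorname{Im}z_j$ vanish, and $X_{\rm im}$ the subspace on which all $\operatorname{Re}z_j$ vanish.

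At $\xi^0$, holding $v$ for $4g$ steps gives
$$z_j\mapsto r_j^{4g}z_j+(r_j^{4g}-1)v .$$
This map preserves $X_{\rm re}$, and the real parts form a controllable system of dimension $d$. Let $K$ be a deadbeat gain for that system.

The scheme operates in *rounds*. In each round it sends $Kx$ every $4g$ steps until $d$ consecutive attempts succeed. At the next attempt it sends $0$ and waits $g$ steps, which ends the round.

At $\xi^0$, the $d$ successes take every state into $X_{\rm im}$, and they take $X_{\rm re}$ to $0$. Moreover, $A^gX_{\rm im}\subset X_{\rm re}$. Thus every round maps $\mathbb R^n$ into $X_{\rm re}$ and maps $X_{\rm re}$ to $0$. Any two consecutive rounds therefore annihilate the state.

Now use the same scheme at a nearby $\xi$. Each attempt applies one of three matrices. Fix $M\ge1$ larger than their operator norms at $\xi^0$. Given $\delta\in(0,1)$, for $\xi$ close to $\xi^0$ these matrices have norm at most $M$ and are within $\delta$ of their values at $\xi^0$. By telescoping, a pair of rounds with $k$ attempts has transition matrix of norm at most $k\delta M^{k-1}\le\delta(2M)^k$. If $R$ rounds are completed in the first $k$ attempts, then
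$$\|x(\tau_k)\|\le(2M)^k\delta^{\lfloor R/2\rfloor}\|x_0\|.$$

A complete or incomplete round with $b$ failures has at most $db+d+1$ attempts. For $l\in\mathcal C(\kappa,\rho)$, it follows that
$$R+1\ge\frac{(1-d\rho)k-d\kappa}{d+1}.$$
Choose $\delta$ with $2M\delta^{(1-d\rho)/(2d+2)}<1$. Then $x(\tau_k)$ decays exponentially for every $\kappa$. So does $x(t)$, because the gain is fixed and the intervals are at most $4g$. The last assertion follows by intersecting the open dense sets along a sequence $\rho\uparrow1/d$. □

Theorems 3.2, 3.3, 4.2, and 4.4 together give the table in the Introduction.

**Corollary 4.5.** Fix a type and $\eta>0$. Let $\Xi_*\subset\Xi$ be the open set on which $\gamma>\max\{\gamma_*,d\ln144\}$ and $r_j>81r_{j+1}$ for $j<d$. Then:

1. $\rho_{\mathcal C}=1/n$ on $\Xi_*$ outside a set of measure at most $\eta$ in every unit cube.
2. $\rho_{\mathcal C}=1/d$ on a residual subset of $\Xi_*$.
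3. $\rho_{\mathcal S}=1/d$ almost everywhere on $\Xi_*$.

## V. Illustrative Example

The example in [1], which is stabilized there for $\rho=0.4$, has
$$A=\begin{bmatrix}1&0.1\\-0.5&1.1\end{bmatrix},\qquad B=\begin{bmatrix}0.1\\1.2\end{bmatrix}.$$
Its eigenvalues are $\lambda=(21+\sqrt{-19})/20$ and $\bar\lambda$, with $|\lambda|^2=1.15$. Thus $n=2$ and $d=1$. Although this plant is only mildly unstable, its two thresholds already differ:
$$\tfrac12\le\rho_{\mathcal C}<1=\rho_{\mathcal S}.$$

The only roots of unity in $\mathbb Q(\sqrt{-19})$ are $\pm1$, so $\alpha=\lambda/\bar\lambda$ is not a root of unity. Theorem 4.2 gives $\rho_{\mathcal S}=1$, and Proposition 2.3 gives $\rho_{\mathcal C}\ge1/2$. It remains to verify the hypothesis of Corollary 3.4.

Put $\psi_h=(1-\lambda^{-h})/(1-\bar\lambda^{-h})$ and $\psi_\infty=1$. For $b=1$ and $s_1=s$, the minimum over $v_1$ of the ratio in (1) is the absolute sine of the angle between $1-\lambda^{-h_0}$ and $\lambda^{-s}(1-\lambda^{-h_1})$. It equals
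$$\tfrac12\,|\alpha^s\psi_{h_0}/\psi_{h_1}-1|.\tag{7}$$

Let $\operatorname{ht}$ be the absolute logarithmic height, put $\ell=\ln(es)$, and let $C$ denote constants that depend only on $\lambda$. We use the following case of Matveev's theorem [12]: if $\psi\in\mathbb Q(\sqrt{-19})$, $|\psi|=1$, and $\alpha^s\psi\ne1$, then
$$|\alpha^s\psi-1|\ge\exp\big(-C(1+\operatorname{ht}\psi)\,\ell\big).$$
Note that $\operatorname{ht}\psi_h\le Ch$ and $|\psi_h-1|\le C|\lambda|^{-h}$.

Let $s\ge2$. For some $D\in\{1,\ell^2,\ell^4\}$, the interval $(D,D\ell^2]$ contains neither $h_0$ nor $h_1$. Replace each $h_i>D\ell^2$ by $\infty$. This changes (7) by at most $C|\lambda|^{-D\ell^2}$, and the new quotient $\psi=\psi_{h_0}/\psi_{h_1}$ has height at most $CD\le C\ell^4$.

Since $\operatorname{ht}(\alpha^s)=s\operatorname{ht}\alpha$ and $\operatorname{ht}\alpha>0$, we have $\alpha^s\psi\ne1$ for large $s$. Hence $|\alpha^s\psi-1|\ge e^{-CD\ell}$, which dominates the replacement error for large $s$. Thus there is $p_0$ such that (7) is at least $\frac14e^{-C\ell^5}$ for all $s\ge p_0$ and all $h_0,h_1$. It follows that $\ln(1/\Delta_{2,p_0}(q))=O(\ln^5q)$, and Corollary 3.4 gives $\rho_{\mathcal C}<1$.

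## VI. Conclusion

For strongly unstable plants that satisfy Assumption 2.1 and avoid a set of spectra of small measure, no triggering rule or control law improves on the cumulative jamming fraction $1/n$ approached by the design of [1]. The threshold rises to at least $1/d$ on a residual set of spectra, and almost everywhere under a sliding-window budget. In both cases it equals $1/d$ when the moduli are large and well separated.

The constant $\gamma_*$ has not been computed. The schemes that exceed $1/n$ use long intervals and a noise-free, precisely known plant, so they establish limits rather than practical designs. We have not determined the exact thresholds for general mildly unstable plants or for plants with several inputs.

## Appendix

Lemma A.1 shows that, for most spectra, $n-1$ later packets can imitate a blocked packet only to an accuracy that is polynomial in the waiting time.

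**Lemma A.1.** For all $n\ge2$, $\gamma_0>0$, and $\eta>0$, there is $a\ge1$ with the following property. For each type there is a set $E\subset\Xi$, of measure at most $\eta$ in every unit cube, such that
$$\Delta_{n,1}(q)\ge3(eq)^{-a}\qquad\text{for all }q\in\mathbb N$$
whenever $\xi\notin E$ and $\gamma\ge\gamma_0$.

The proof rests on the Turán–Nazarov inequality [11]. Let $\phi(t)=\sum_{k=0}^Mc_ke^{\mu_kt}$ with complex $c_k$ and $\mu_k$. For an interval $I$ and a set $\Omega\subset I$ of positive measure, the inequality states that
$$\sup_I|\phi|\le e^{|I|\max_k|\operatorname{Re}\mu_k|}\Big(\frac{c|I|}{|\Omega|}\Big)^M\sup_\Omega|\phi|,\tag{8}$$
where $c\ge1$ is an absolute constant. We first derive a sublevel estimate that is uniform in the position of the cube.

**Lemma A.2.** Let $F(\xi)=1+\sum_{k=1}^Mc_ke^{\zeta_k^{\mathrm T}\xi}$, where $c_k\in\mathbb C$ and the $\zeta_k\in(\mathbb Z+\mathrm i\mathbb Z)^n$ are nonzero, with entries of modulus at most $R$. In every unit cube, the set where $|F|\le\delta$ has measure at most $CR\delta^{1/M}$, where $C$ depends only on $n$ and $M$.

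*Proof.* The polynomial $w\mapsto\prod_k\zeta_k^{\mathrm T}w$ is nonzero and has degree $M$. Hence it is nonzero at some $w\in\{1,\dots,M+1\}^n$. The Gaussian integers $\mu_k=\zeta_k^{\mathrm T}w$ satisfy $1\le|\mu_k|\le n(M+1)R$. On a line with direction $w$, the function $F$ has the form $\phi(t)=1+\sum_kc_k'e^{\mu_kt}$.

Put $s=1/(2n(M+1)R)$, and let $\mathsf T$ denote translation by $s$. Then
$$\prod_k(\mathsf T-e^{\mu_ks})\,\phi=\prod_k(1-e^{\mu_ks}).$$
Since $s\le|\mu_ks|\le1/2$, we have $|1-e^{\mu_ks}|\ge s/2$ and $1+|e^{\mu_ks}|\le3$. Therefore $\sup_I|\phi|\ge(s/6)^M$ on every closed interval $I$ of length $Ms$.

By (8), the set where $|\phi|\le\delta$ occupies at most the fraction $6c\,e^{1/2}\delta^{1/M}/s$ of $I$. The line meets the cube in a parameter interval of length at most $1$, which can be covered by such intervals of total length at most $2$. Fubini's theorem completes the proof. □

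*Proof of Lemma A.1.* By adding terms with $v_i=0$ to (1), we may assume that $b=n-1$ and $0=s_0<s_1<\dots<s_{n-1}\le q+n$. Define the $n\times n$ matrix
$$W_{ki}=\lambda_k^{-s_i}(1-\lambda_k^{-h_i}),\qquad 1\le k\le n,\quad 0\le i\le n-1 .$$
We also allow $h_i=\infty$, with $\lambda_k^{-\infty}=0$. For each bijection $\pi$ from columns to rows, put $m_\pi=\operatorname{sgn}(\pi)\prod_i\lambda_{\pi(i)}^{-s_i}$. Let $\Lambda=\max_\pi|m_\pi|$.

The expansion of $\det W$ consists of at most $M=n!\,2^n$ signed monomials in the variables $\lambda_k^{-1}$. The exponent vector of $m_\pi$ occurs exactly once, because the $s_i$ are distinct and every monomial involving some $h_i$ has larger total degree.

Each monomial equals $\pm e^{\zeta^{\mathrm T}\xi}$, where $\zeta\in(\mathbb Z+\mathrm i\mathbb Z)^n$ depends injectively on the exponent vector. Indeed, a conjugate pair with exponents $f,f'$ contributes $r^{-(f+f')}e^{-\mathrm i(f-f')\omega}$. Hence $F_\pi=\det W/m_\pi$ has the form required in Lemma A.2, after adding terms with zero coefficients.

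Put
$$\delta_q=(eq)^{-a/2},\qquad h_q^*=\lceil\gamma_0^{-1}\ln(2M/\delta_q)\rceil .$$
Let $E$ be the union of the sets $\{|F_\pi|\le\delta_q\}$ over all $q$, all $\pi$, all $s_i$ as above, and all $h_i\in\{1,\dots,h_q^*\}\cup\{\infty\}$. Lemma A.2 applies with $R=2(q+n+h_q^*)$, which is at most a constant times $aq$. Summing over the choices of $s_i$, $h_i$, and $\pi$, the measure of $E$ in a unit cube is at most
$$C\sum_{q\ge1}(aq)^{2n}(eq)^{-a/(2M)},$$
where $C$ depends only on $n$ and $\gamma_0$. This is at most $\eta$ for large $a$.

Now let $\xi\notin E$ and $\gamma\ge\gamma_0$, and take arbitrary $h_i\in\mathbb N$. Replacing each $h_i>h_q^*$ by $\infty$ changes $\det W$ by at most $M\Lambda e^{-\gamma_0h_q^*}\le\delta_q\Lambda/2$. After this replacement, the determinant has modulus greater than $\delta_q\Lambda$. Hence the original matrix satisfies $|\det W|\ge\delta_q\Lambda/2$.

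Let $y$ be the vector in the numerator of (1). Replacing column $0$ of $W$ by the coordinates of $y$ does not change the determinant. Since $s_0=0$, this gives $|\det W|\le n!\,2^{n-1}\Lambda\|y\|$. Thus $\|y\|\ge\delta_q/M$. Finally, $\|B_{h_0}\|\le2$, so for $a\ge2\ln(6M)$ we obtain
$$\Delta_{n,1}(q)\ge\frac{\delta_q}{2M}\ge3\delta_q^2=3(eq)^{-a}.\qquad\square$$
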